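# Lower estimates for subgaussian matrices in an arbitrary norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $N\times n$ matrix with i.i.d. centered subgaussian entries of variance 1, where $n\le N<2n$, and put $d=N-n+1$. Let $K\subset\mathbb R^N$ be a symmetric convex body containing the Euclidean unit ball. We prove that for $t\ge e^{-cN/d}$, the probability that $\|Ax\|_K\le t$ for some unit vector $x$ is at most $(Ct)^dV_d(K)+Ce^{-cN}$, where $V_d$ is the $d$-th intrinsic volume. For Gaussian matrices and small $t$, the first term is also a lower bound, up to the value of $C$. For the $\ell_1$ norm we obtain a lower estimate of the optimal order $d/\sqrt{\log(eN/d)}$, with the optimal tail. We also show that for $N>n$ the range of $A$ satisfies the Garnaev–Gluskin bound with probability at least $1-Ce^{-c(N-n)}$.

## 1. Introduction

Let $\beta$ be a centered random variable of variance 1 which is subgaussian, that is, $\mathbb P(|\beta|>t)\le b_1e^{-b_2t^2}$ for all $t>0$. Throughout, $A$ is an $N\times n$ matrix of independent copies of $\beta$, with $N\ge n$, and
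$$d=N-n+1 .$$
Positive constants $C,c,\dots$ depend only on $b_1,b_2$, and those without subscripts may vary. We write $|\cdot|$ for the Euclidean norm and $B$ for its unit ball in $\mathbb R^N$. The norm whose unit ball is a symmetric convex body $K$ is denoted by $\|\cdot\|_K$. We ask how small $\|Ax\|_K$ can be on the sphere $S^{n-1}$.

For $N=(1+\delta)n$, Litvak, Pajor, Rudelson, Tomczak-Jaegermann and Vershynin [8] gave a lower estimate in terms of $\delta$ and the volume ratio of $K$. Bounds polynomial in $\delta$ were found for the $\ell_1$ norm and sign matrices in [1]. Rudelson [15] proved that for $n<N<2n$ and $Cn^{-3/2}\le t\le c\delta$,
$$\mathbb P\big(\exists x\in S^{n-1}:\ \|Ax\|_1<t\delta n\big)\le (Ct/\delta)^{\delta n}+Ce^{-cn}.\tag{1}$$
Rudelson and Vershynin [16] then settled the Euclidean case:
$$\mathbb P\big(\exists x\in S^{n-1}:\ |Ax|\le\varepsilon d/\sqrt N\big)\le (C\varepsilon)^d+e^{-cN}.\tag{2}$$
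This has since been extended to more general entries, see e.g. [3]. For the $\ell_1$ norm, (1) and (2) give a lower estimate of order $\max(d^2/N,\,d/\sqrt N)$; see also the survey [17]. For Gaussian matrices, general norms can be treated by Gordon's inequality [6], but the accompanying concentration bound gives no information when $d\ll\sqrt N$.

We show that one geometric quantity controls the problem for all norms. Let $\kappa_j$ be the volume of the unit ball of $\mathbb R^j$. The *intrinsic volumes* $V_j(K)$ are defined by Steiner's formula
$$\operatorname{vol}(K+rB)=\sum_{j=0}^N\kappa_{N-j}V_j(K)r^{N-j}.$$

**Theorem 1.1.** *Let $n\le N<2n$, and let $K\subset\mathbb R^N$ be a symmetric convex body containing $B$. Then for every $t\ge e^{-cN/d}$,*
$$\mathbb P\big(\exists x\in S^{n-1}:\ \|Ax\|_K\le t\big)\le (Ct)^d\,V_d(K)+Ce^{-cN}.$$

We do not know whether the restriction on $t$ is needed in general. It disappears in Corollaries 2.1 and 2.2 below. The first of them replaces $(Ct/\delta)^{\delta n}$ in (1) by
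$$\big(Ct\sqrt{\log(2/\delta)}\big)^{\delta n+1}\qquad\text{for all }t>0,$$
and the second extends (2) to every norm. Sign matrices show that an exponential additive term is unavoidable. The main term has the right form for each individual body:

**Theorem 1.2.** *Let $n\le N<2n$ and let $\beta$ be standard normal. Let $K\subset\mathbb R^N$ be a symmetric convex body, and let $t>0$ be such that $tK$ can be covered by $2^d$ Euclidean balls of radius $\sqrt d$. Then*
$$\mathbb P\big(\exists x\in S^{n-1}:\ \|Ax\|_K\le t\big)\ge c^d\min\{1,\ t^dV_d(K)\}.$$

## 2. Mean width, volume ratio and Kashin's subspaces

Put $w(T)=\mathbb E\sup_{y\in T}\langle g,y\rangle$, where $g$ is a standard Gaussian vector in $\mathbb R^N$. We use the following classical facts; see [9, 20] for the first three.

**(V1)** $V_j(K)/V_j(B)=\mathbb E\operatorname{vol}_j(P_FK)/\kappa_j$, where $P_F$ is the orthogonal projection onto a uniformly distributed $j$-dimensional subspace. Hence $V_j(K)\le MV_j(L)$ if $K$ is covered by $M$ translates of a convex body $L$. Also $V_j(B)=\binom Nj\kappa_N/\kappa_{N-j}$, so $V_j(B)^{1/j}$ is of order $\sqrt N/j$.

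**(V2)** The sequence $j!\,V_j(K)$ is log-concave, $V_0=1$, and $V_1=\sqrt{2\pi}\,w(K)$. Hence $V_j^{1/j}$ is non-increasing and $V_j\le V_1^j/j!\le(Cw(K)/j)^j$.

**(V3)** If $K\supset rB$, then $V_j(K)/V_j(B)\ge r\,V_{j-1}(K)/V_{j-1}(B)$, by the monotonicity of mixed volumes.

**(V4)** If $K$ is symmetric and is covered by $M$ balls of radius $r$, then it is covered by $M$ translates of $2(K\cap rB)$. Indeed, two points of $K$ in the same ball differ by an element of this set.

Truncating the coordinates of $g$ at a level $\mu\ge0$ and using $\mathbb E(|g_1|-\mu)_+^2\le e^{-\mu^2/2}$, we also get
$$w(\lambda B_1^N\cap rB)\le\lambda\mu+r\sqrt N e^{-\mu^2/4},\tag{3}$$
where $B_1^N$ is the unit ball of $\ell_1^N$.

**Corollary 2.1.** *Let $n\le N<2n$. For every $\varepsilon>0$,*
$$\mathbb P\Big(\exists x\in S^{n-1}:\ \|Ax\|_1\le\frac{\varepsilon d}{\sqrt{\log(eN/d)}}\Big)\le(C\varepsilon)^d+Ce^{-cN}.$$
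*If $\beta$ is normal and $\varepsilon\le1$, this probability is at least $(c\varepsilon)^d$.*

*Proof.* Put $\Lambda=\sqrt{\log(eN/d)}$. We first check the known estimate
$$(c\Lambda/d)^d\le V_d(B_1^N)\le(C\Lambda/d)^d.\tag{4}$$
By [21], $B_1^N$ is covered by $2^d$ balls of radius $r=C\Lambda/\sqrt d$. By (3) with $\mu=\sqrt2\Lambda$, we have $w(B_1^N\cap rB)\le C\Lambda$. So (V4), (V1) and (V2) give the upper bound. Next, $B_1^N$ contains the orthogonal product of $d$ copies of $d^{-1}B_1^{q}$, where $q=\lfloor N/d\rfloor$. The product formula $V_j(K\times L)=\sum_iV_i(K)V_{j-i}(L)$ gives $V_d(B_1^N)\ge(V_1(B_1^q)/d)^d\ge(c\Lambda/d)^d$.

Theorem 1.1 for $K=\sqrt NB_1^N$ now proves the first assertion when $\varepsilon\ge\varepsilon_0:=\Lambda\sqrt N e^{-cN/d}/d$. We may assume that $N$ is large, and then
$$(C\varepsilon_0)^d\le\big(CN^{-1/2}(N/d)^2e^{-cN/d}\big)^d\le e^{-cN/2}.\tag{5}$$
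Thus the case $\varepsilon<\varepsilon_0$ follows by monotonicity. The second assertion follows for $\varepsilon\le c$ from Theorem 1.2, (4) and the same covering, and then for $\varepsilon\le1$ by monotonicity. ∎

**Corollary 2.2.** *For all $N\ge n$, every symmetric convex body $K\subset\mathbb R^N$ and every $\varepsilon>0$,*
$$\mathbb P\big(\exists x\in S^{n-1}:\ \|Ax\|_K\le\varepsilon d/w(K)\big)\le(C\varepsilon)^d+Ce^{-cN}.$$

*Proof.* Let $N<2n$. Put $t=e^{-cN/d}$ and $K'=\varepsilon d\,w(K)^{-1}K+tB$. Theorem 1.1 for $K'/t$ bounds the probability by $C^dV_d(K')+Ce^{-cN}$. By (V2),
$$C^dV_d(K')\le(C'\varepsilon)^d+(C't\sqrt N/d)^d,$$
and the last term is estimated as in (5).

If $N\ge2n$, append independent columns until there are $\lfloor N/2\rfloor+1$ of them. This can only decrease the minimum, so the probability is at most $(2C\varepsilon)^{\lceil N/2\rceil}+Ce^{-cN}$. This suffices if $2C\varepsilon\le1/e$. Otherwise the assertion is trivial with a larger constant. ∎

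For $K=B$ this is (2), up to constants. For the $\ell_p$ norm with fixed $p>1$, it gives a lower estimate of order $dN^{1/p-1}$.

If $K\supset B$, then (V3) gives $V_d(K)/V_d(B)\le\operatorname{vol}K/\operatorname{vol}B$. Theorem 1.1 therefore yields a bound of the type proved in [8], with an explicit exponent.

**Corollary 2.3.** *Under the assumptions of Theorem 1.1, put $v=(\operatorname{vol}K/\operatorname{vol}B)^{1/N}$. Then*
$$\mathbb P\big(\exists x\in S^{n-1}:\ \|Ax\|_K\le t\big)\le\big(Ct\,v^{N/d}\sqrt N/d\big)^d+Ce^{-cN}.$$

We turn to the subspace $E=A\mathbb R^n$. Almost Euclidean subspaces of $\ell_1^N$ of proportional codimension go back to Kashin [7]. Garnaev and Gluskin [5] showed that the least distortion in codimension $\delta N$ is of order $\sqrt{\log(2/\delta)/\delta}$. Kernels of subgaussian matrices attain this bound [10], whereas for the range $E$ inequality (1) gives $\delta^{-2}$. Our method shows that $E$ satisfies an isomorphic form of Gordon's escape theorem [6].

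**Theorem 2.4.** *Let $m=N-n\ge1$, and let $S\subset S^{N-1}$ be a closed set with $w(S)\le c\sqrt m$. Then $\mathbb P(E\cap S\ne\emptyset)\le Ce^{-cm}$.*

Apply this to $S=S^{N-1}\cap\lambda B_1^N$, using (3) with $\mu=C'\sqrt{\log(eN/m)}$ and $\lambda=c'\sqrt m/\mu$, where $C'$ is large and $c'$ is small. We obtain the Garnaev–Gluskin bound for $E$.

**Corollary 2.5.** *Let $m=N-n\ge1$. With probability at least $1-Ce^{-cm}$, every $y\in E$ satisfies*
$$c\sqrt{\frac m{\log(eN/m)}}\;|y|\le\|y\|_1\le\sqrt N\,|y|.$$

## 3. Proof of Theorem 1.1

Following [16], we project onto the orthogonal complement of all but about $d$ columns of $A$. The new point is that this projection shrinks an arbitrary set as much as a uniformly distributed projection does. We combine this with a covering of $K$ by pieces of small width, whose number is controlled by $V_d(K)$.

Let $X_1,\dots,X_n$ be the columns of $A$. Define subspaces $\mathbb R^N=F_N\supset F_{N-1}\supset\dots\supset F_{N-n}$, with orthogonal projections $P_j$, as follows. If $P_jX_{N-j+1}\ne0$, let $F_{j-1}$ be the orthogonal complement of this vector in $F_j$. Otherwise, let $F_{j-1}$ be a hyperplane of $F_j$ chosen by a fixed measurable rule. Thus $\dim F_j=j$, and $F_j$ is determined by $X_1,\dots,X_{N-j}$ and is orthogonal to them.

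Delocalization of the normal to a random hyperplane was studied by Nguyen and Vu [13]. We need an estimate valid for all directions, codimensions and moments, with no exceptional event.

**Lemma 3.1.** *Let $\max(1,N-n)\le m\le N$. For every $y\in\mathbb R^N$ and every integer $p\ge m$,*
$$\big(\mathbb E|P_my|^{2p}\big)^{1/(2p)}\le C\sqrt{p/N}\,|y|.$$

*Proof.* Fix $j>m$, condition on $X_1,\dots,X_{N-j}$, and put $X=X_{N-j+1}$. Write $P_jy=|P_jy|u$ with a unit vector $u\in F_j$, and set $\xi=\langle X,u\rangle$ and $\Delta=|P_jX|^2$. If $\Delta>0$, then
$$|P_{j-1}y|^2=|P_jy|^2(1-\xi^2/\Delta).\tag{6}$$
If $\Delta=0$, then $\xi=0$. In both cases
$$|P_{j-1}y|^2\le|P_jy|^2e^{-\eta/j},\qquad\text{where }\eta=\frac{j\xi^2}{\max(\Delta,j)}.$$

We have $\mathbb E\xi^2=1$ and $\mathbb E\xi^4\le C$. Also $\mathbb E\Delta=j$ and $\operatorname{Var}\Delta\le C\|P_j\|_{HS}^2=Cj$. Since $0\le\xi^2-\eta\le\xi^2|\Delta-j|/j$, it follows that $\mathbb E\eta\ge1-C/\sqrt j$ and $\mathbb E\eta^2\le C$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ then gives
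$$\mathbb Ee^{-p\eta/j}\le\exp\big(-p/j+Cpj^{-3/2}+Cp^2j^{-2}\big).$$
If $p<N$, we multiply these conditional estimates over $p<j\le N$ and get
$$\mathbb E|P_my|^{2p}\le\mathbb E|P_py|^{2p}\le\exp\Big(-p\log\frac{N+1}{p+1}+Cp\Big)|y|^{2p}.$$
For $p\ge N$ the lemma is trivial. ∎

We pass from vectors to sets by generic chaining started at level $m$, a known device (see [4]).

**Lemma 3.2.** *For $m$ as above and every compact set $L\subset rB$,*
$$\Big(\mathbb E\max_{y\in L}|P_my|^{2m}\Big)^{1/(2m)}\le C\,\frac{w(L)+r\sqrt m}{\sqrt N}.$$

*Proof.* By the majorizing measure theorem [23], there are sets $L_i\subset L$ of cardinality at most $2^{2^i}$ such that $\sum_{i\ge0}2^{i/2}\operatorname{dist}(y,L_i)\le Cw(L)$ for all $y\in L$. Choose $i_0$ with $4m\le2^{i_0}<8m$. Put $D_{i_0}=L_{i_0}$, and $D_i=L_i-L_{i-1}$ for $i>i_0$. Let $\Theta$ be the least number such that
$$\sqrt N\,|P_mu|\le\Theta\,2^{i/2}|u|\qquad\text{for all }i\ge i_0\text{ and }u\in D_i .$$
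Lemma 3.1 with $2p=2^i$ and Markov's inequality show that, for large $\lambda$,
$$\mathbb P(\Theta>\lambda)\le\sum_{i\ge i_0}(4C/\lambda)^{2^i}\le2(4C/\lambda)^{4m}.$$
Hence $(\mathbb E\Theta^{2m})^{1/(2m)}\le C'$. Telescoping along the points of $L_i$ nearest to $y$ gives $\sqrt N|P_my|\le C\Theta(r\sqrt m+w(L))$ for all $y\in L$. ∎

The next lemma is in the spirit of Mourtada's description of the Wills functional by covering numbers and local widths [11]; see also [12] for related work on individual intrinsic volumes. We adapt the idea of [11] to get the form we need.

**Lemma 3.3.** *Let $K$ be a symmetric convex body and $s=V_d(K)/V_{d-1}(K)$. Then $K$ can be covered by $M\le C^dV_d(K)/s^d$ translates of a convex body $L\subset Cs\sqrt d\,B$ with $w(L)\le Csd$.*

*Proof.* By homogeneity we may assume that $s=\sqrt{2\pi}$. Put $v=V_d(K)/s^d$. For a compact set $T$ let
$$\mathcal W(T)=(2\pi)^{-N/2}\int_{\mathbb R^N}e^{-\operatorname{dist}(y,T)^2/2}\,dy .$$
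This functional is monotone, translation invariant and subadditive on unions. For convex $T$, Steiner's formula gives $\mathcal W(T)=\sum_j(2\pi)^{-j/2}V_j(T)$, so $\mathcal W(T)\le e^{w(T)}$ by (V2).

The log-concave sequence $a_j=j!(2\pi)^{-j/2}V_j(K)$ satisfies $a_d/a_{d-1}=d$. Hence $a_j\le a_dd^{j-d}\le vd^j$ for all $j$, and
$$\lambda^dv\le\mathcal W(\lambda K)\le ve^{\lambda d}\qquad(\lambda>0).\tag{7}$$

By continuity, there is $r>0$ for which $L=2K\cap rB$ satisfies $w(L)=r^2/8$. Let $y_1,\dots,y_M$ be a maximal subset of $K$ with mutual distances at least $r$. The sets $y_i+L$ cover $K$. Put $h(z)=\max_{y\in L}\langle z,y\rangle$ and $U=\{z:h(z)<r^2/2\}$.

If $z\in U$ and $u=y_l-y_i\ne0$, then $ru/|u|\in L$, so $\langle z,u\rangle<r|u|/2\le|u|^2/2$. Thus $y_i+z$ is strictly closer to $y_i$ than to $y_l$. It follows that the sets $y_i+U$ are disjoint. Since $y_i+L/16\subset2K$, integration over these sets gives
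$$\mathcal W(2K)\ge M\,\mathbb E\Big[\mathbf 1_U(g)\max_{y\in L/16}e^{\langle g,y\rangle-|y|^2/2}\Big]\ge M\,\mathbb E\Big[\mathbf 1_U(g)\max\big(1,e^{h(g)/16-r^2/512}\big)\Big].\tag{8}$$
Markov's inequality gives $\mathbb P(g\in U)\ge3/4$. By (7) and (8), $M\le2ve^{2d}$.

It remains to prove that $r^2\le Cd$, and we may assume $r\ge32$. Since $h$ is $r$-Lipschitz, $\operatorname{Var}h(g)\le r^2$, so $\mathbb P(h(g)<r^2/16)\le1/4$. Hence (7) and (8) give
$$ve^{2d}\ge\tfrac12Me^{r^2/512}.$$
On the other hand,
$$128^{-d}v\le\mathcal W(K/128)\le M\,\mathcal W(L/128)\le Me^{r^2/1024}.$$
Together these imply $e^{r^2/1024}\le2(128e^2)^d$. ∎

For the rest of this section $n\le N<2n$, so $d\le n$ and $d\le\lceil N/2\rceil$. We split the sphere in the manner of [15, 16]. For constants $\rho,\nu\in(0,1)$ put
$$J(x)=\{j:\ \rho/\sqrt n\le|x_j|\le1/\sqrt{\nu n}\}.$$
Call $x\in S^{n-1}$ *spread* if $|J(x)|\ge\nu n$, and *peaked* otherwise.

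We need a consequence of the Hanson–Wright inequality [18, Corollary 2.4]. Let $Y$ have independent, centered, uniformly subgaussian coordinates of variance 1, and let $Q$ be an orthogonal projection of rank $q$. Then for every $u$,
$$\mathbb P\big(|QY-u|<\sqrt q/2\big)\le2e^{-cq}.\tag{9}$$

**Lemma 3.4.** *There are constants $\rho,\nu,c_*\in(0,1)$ such that, for every symmetric convex body $K$ with $V_d(K)\le c_*^d$,*
$$\mathbb P(Ax\in K\text{ for some peaked }x)\le Ce^{-cN}.$$

*Proof.* By (9), for a fixed unit vector $x$, a projection $Q$ of rank at least $N/2$ and any $y$,
$$\mathbb P\big(|Q(Ax-y)|\le\sqrt N/4\big)\le2e^{-c_1N}.\tag{10}$$
Pisier's theorem [14, Chapter 7] provides an ellipsoid $\mathcal E_0$ with the following property. For each $\lambda\ge1$, the body $K$ is covered by $e^{CN/\lambda}$ translates of $\lambda\mathcal E_0$, and $\mathcal E_0$ is covered by $e^{CN/\lambda}$ translates of $\lambda K$. Fix a constant $\lambda$ such that at most $e^{c_1N/4}$ translates $y_i+\mathcal E$ of $\mathcal E=\lambda\mathcal E_0$ cover $K$.

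Let $j=\lceil N/2\rceil$, and let $r$ be the $j$-th largest semi-axis of $\mathcal E$. By (V1) and (V2),
$$\kappa_jr^j\le V_j(\mathcal E)\le\lambda^je^{CN}V_j(K)\le(C'c_*)^j .$$
So $r\le\sqrt N/8$ if $c_*$ is small. Let $Q$ be the projection onto the span of the $N-j+1$ shortest axes. Then $Q\mathcal E\subset(\sqrt N/8)B$.

With probability at least $1-e^{-cN}$ we have $\|A\|\le C_0\sqrt N$ [16, Proposition 2.3]. Take $\rho=1/(32C_0)$. A peaked vector has fewer than $2\nu n$ coordinates of modulus at least $\rho/\sqrt n$, and its other coordinates have total Euclidean norm at most $\rho$. Hence the set of peaked vectors contains a $4\rho$-net of cardinality at most $(3e/(2\nu\rho))^{2\nu n}$. For small $\nu$ this is at most $e^{c_1N/4}$.

If $\|A\|\le C_0\sqrt N$ and $A$ maps a peaked vector into $K$, then the event in (10) occurs for some point of the net and some $y_i$. A union bound completes the proof. ∎

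To treat spread vectors, set
$$k=\lceil\nu d\rceil,\qquad m=d+k-1,\qquad a=\rho\sqrt\nu,$$
$$Z=\{z\in\mathbb R^k:\ z_1=1,\ a\le|z_i|\le1/a\text{ for all }i\}.$$
Then $d\le m<2d$, and $F_m$ is determined by $X_1,\dots,X_{n-k}$. Let $W:\mathbb R^k\to F_m$ have columns $P_mX_{n-k+1},\dots,P_mX_n$. Write $W_I$ for the submatrix formed by the columns in $I$.

Let $\mathcal L(Y,r)=\sup_u\mathbb P(|Y-u|\le r)$. We use three results of Rudelson and Vershynin.

**(R1)** [19, Corollary 1.4]. If $Y$ has independent coordinates with $\mathcal L(Y_l,\varepsilon)\le p$, and $P$ is an orthogonal projection of rank $m$, then $\mathcal L(PY,\varepsilon\sqrt m)\le(Cp)^m$.

**(R2)** [16, Theorem 4.3]. There are $\tilde c,c_2\in(0,1)$ such that for $1\le m<\tilde cN$ the following holds with probability at least $1-e^{-c_2N}$. Every $\theta$ orthogonal to $X_1,\dots,X_{N-m}$ with $|\theta|<D:=c_2\sqrt Ne^{c_2N/m}$ satisfies $\operatorname{dist}(\theta,\mathbb Z^N)\ge c_2\min(|\theta|,\sqrt N)$.

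**(R3)** [16, Theorem 3.3 and Lemma 3.2]. Let $T:\mathbb R^m\to\mathbb R^q$ be a linear isometric embedding, and let $\alpha>0$ and $\gamma\in(0,1)$. Assume that $\operatorname{dist}(T\theta,\mathbb Z^q)\ge\min(\gamma|\theta|,\alpha)$ whenever $|\theta|<D'$. If $Y\in\mathbb R^q$ consists of independent copies of $\beta$, then
$$\mathcal L(T^*Y,\varepsilon\sqrt m)\le(C\varepsilon/\gamma)^m+C^me^{-c\alpha^2}\qquad\text{for }\varepsilon\ge\sqrt m/D'.$$

The estimate below will be summed over many translates, so it must have no additive error term. We achieve this by applying (R3) to many columns at once.

**Lemma 3.5.** *There are a constant $c_0>0$ and an event $G$, determined by $X_1,\dots,X_{n-k}$, such that $(e/\nu)^k\,\mathbb P(G^c)\le e^{-cN}$ and the following holds. Condition on these columns, and assume that $G$ occurs. Then for all $z\in Z$ and $I\subset\{1,\dots,k\}$ with $|I|\ge k/3$,*
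$$\mathcal L(W_Iz_I,\varepsilon d)\le(C\varepsilon)^m\qquad\text{whenever }\varepsilon\ge\tau:=N^{-1/2}e^{-c_0N/d}.$$

*Proof.* Put $\zeta_i=z_i/|z_I|$ and $Y=\sum_{i\in I}\zeta_iX_{n-k+i}$. Then $a^2\le|\zeta_i|\sqrt{|I|}\le a^{-2}$ and $|z_I|\ge c\sqrt d$. By monotonicity in $\varepsilon$, it suffices to prove that
$$\mathcal L(P_mY,\varepsilon\sqrt m)\le(C\varepsilon)^m\qquad\text{for }\varepsilon\ge C'\tau.\tag{11}$$
Fix $0<c_3<\tilde c/2$ such that $(e/\nu)^{c_3}\le e^{c_2/2}$.

Suppose first that $d<c_3N$, and let $G$ be the event in (R2). The map $T\theta=(\zeta_i\theta)_{i\in I}$ embeds $F_m$ isometrically in $\mathbb R^{N|I|}$, and $P_mY=T^*(X_{n-k+i})_{i\in I}$. If $|\theta|<D':=a^2\sqrt{|I|}\,D$, then $|\zeta_i\theta|<D$ for all $i\in I$. Summing the squares of the bounds in (R2), we get
$$\operatorname{dist}(T\theta,\mathbb Z^{N|I|})\ge c_2\min\big(a^2|\theta|,\sqrt{N|I|}\big).$$
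Since $|I|\ge\nu m/6$, (R3) yields
$$\mathcal L(P_mY,\varepsilon\sqrt m)\le(C\varepsilon)^m+(Ce^{-c_4N})^m\qquad\text{for }\varepsilon\ge C/D.$$
Take $c_0=\min(c_2,c_4)/2$. Then both $1/D$ and $e^{-c_4N}$ are at most $C\tau$, and (11) follows.

Now let $d\ge c_3N$, and let $G$ be the sure event. The coordinates of $Y$ are independent, and the Berry–Esseen theorem gives $\mathcal L(Y_l,\varepsilon)\le C(\varepsilon+d^{-1/2})$. In this case $d^{-1/2}\le C\tau$, so (11) follows from (R1). ∎

We make this estimate uniform in $z$ by a shifted variant of the decoupling argument in [16, Section 7].

**Lemma 3.6.** *Under the conditioning of Lemma 3.5, for all $u\in F_m$ and $\varepsilon\ge\tau$,*
$$\mathbb P\big(\exists z\in Z:\ |Wz-u|\le\varepsilon d\big)\le(C\varepsilon)^d.$$

*Proof.* For $k=1$ this is Lemma 3.5, so assume $k\ge2$ and $\varepsilon\le1$. Split $\{1,\dots,k\}$ into sets $I_1,I_2$, each of cardinality at least $k/3$. The matrices $W_{I_1}$ and $W_{I_2}$ are conditionally independent. For unit vectors $x$ and $y\in F_m$, the variable $\langle W_{I_i}x,y\rangle$ is subgaussian. Since $k+m\le3d$, a union bound over $1/2$-nets gives
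$$\mathbb P\big(\|W_{I_i}\|>\lambda\sqrt d\big)\le e^{-c\lambda^2d}\qquad(\lambda\ge C_1).$$

Put $\lambda_l=2^lC_1$. The set $Z$ lies in a $(k-1)$-dimensional ball of radius $\sqrt d/a$. So it contains an $(\varepsilon\sqrt d/\lambda_l)$-net $Z_l$ of cardinality at most $(C\lambda_l/\varepsilon)^{k-1}$.

Suppose that the event of the lemma occurs, and let $l\ge0$ be minimal with $\max_i\|W_{I_i}\|\le\lambda_l\sqrt d$. Then $|Wz-u|\le3\varepsilon d$ for some $z\in Z_l$. If $l\ge1$, one of the two matrices also has norm greater than $\lambda_{l-1}\sqrt d$. We condition on that matrix (on either one if $l=0$) and apply Lemma 3.5 to the other. The total probability is at most
$$(C/\varepsilon)^{k-1}(C\varepsilon)^m\Big(\lambda_0^{k-1}+2\sum_{l\ge1}\lambda_l^{k-1}e^{-c\lambda_{l-1}^2d}\Big)\le(C'\varepsilon)^d,$$
because $m-k+1=d$ and $k\le d$. ∎

We can now prove Theorem 1.1. After replacing $K$ by $tK$, we have $K\supset e^{-c_0N/d}B$, and we must show that
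$$\mathbb P(\exists x\in S^{n-1}:\ Ax\in K)\le C^dV_d(K)+Ce^{-cN}.$$
This is trivial if $V_d(K)>c_*^d$. Otherwise Lemma 3.4 applies, and only spread vectors remain.

For $J=\{j_1<\dots<j_k\}$, let $\Omega_J$ be the event that
$$\sum_{i=1}^kz_iX_{j_i}\in\frac{\sqrt n}\rho K+\operatorname{span}(X_j:j\notin J)\qquad\text{for some }z\in Z.$$
Suppose that $x$ is spread and $Ax\in K$. Dividing by $x_{j_1}$, we see that $\Omega_J$ occurs for every $k$-element set $J\subset J(x)$. Since $|J(x)|\ge\lceil\nu n\rceil\ge k$, there are at least $(\nu n/k)^k\ge(\nu/e)^k\binom nk$ such sets. All the events $\Omega_J$ have the same probability. Markov's inequality therefore gives, with $\Omega=\Omega_{\{n-k+1,\dots,n\}}$,
$$\mathbb P(Ax\in K\text{ for some spread }x)\le(e/\nu)^k\,\mathbb P(\Omega)\le(e/\nu)^d\,\mathbb P(\Omega\cap G)+e^{-cN}.\tag{12}$$

Take $s$, $M$ and $L$ from Lemma 3.3. By (V3),
$$s\ge e^{-c_0N/d}\,\frac nd\,\frac{\kappa_n}{\kappa_{n-1}}\ge c\,e^{-c_0N/d}\,\frac{\sqrt n}d\ge c\tau .$$
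Put $R=\rho^{-1}\sqrt n\,\max_{y\in L}|P_my|$. Lemma 3.2 gives $\mathbb ER^d\le(Csd)^d$.

On $\Omega$, some point $Wz$ with $z\in Z$ lies in $\rho^{-1}\sqrt n\,P_mK$. This set is covered by $M$ balls of radius $R$, and both their centers and $R$ are determined by $X_1,\dots,X_{n-k}$. Apply Lemma 3.6 to each ball, with $\varepsilon=R/d+\tau$. We obtain
$$\mathbb P(\Omega\cap G)\le M\,C^d\,\mathbb E(R/d+\tau)^d\le M(C's)^d\le(C'')^dV_d(K).$$
Together with (12), this proves the theorem. ∎

## 4. Proof of Theorem 1.2

Replace $K$ by $tK$. By (V4) and (V1), $V_d(K)\le4^dV_d(K\cap\sqrt dB)$, so we may assume that $K\subset\sqrt dB$. Put $r=d/\sqrt N$.

Suppose that $w(K)=C_2d$ for a large constant $C_2$. By Milman's form of Dvoretzky's theorem [2, Chapter 5], a random $d$-dimensional projection of $K$ then contains a ball of radius $cr$ with probability at least $1/2$. So $V_d(K)\ge c^d$ by (V1). After shrinking $K$ if necessary, it therefore suffices to prove that
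$$\mathbb P(\exists x\in S^{n-1}:\ Ax\in K)\ge c^dV_d(K)\qquad\text{when }K\subset\sqrt dB,\ \ w(K)\le C_2d.\tag{13}$$

Let $\sigma$ be the smallest singular value of $A$. It is at most the $d$-th smallest singular value of an $N\times N$ Gaussian matrix containing $A$. The latter is at most $Cd/\sqrt N$ with probability at least $1/2$ by Szarek's theorem [22]. The joint density of the Wishart eigenvalues shows that the density of $\sigma^2$ at $\lambda$ equals $\lambda^{d/2-1}$ times a non-increasing function of $\lambda$. Consequently
$$\mathbb P(\sigma\le\varepsilon r)\ge(c\varepsilon)^d\qquad(0<\varepsilon\le1).\tag{14}$$

Let $u\in E=A\mathbb R^n$ be a unit left singular vector for $\sigma$, taken with a random sign, and let $F=E^\perp\oplus\mathbb Ru$. By rotation invariance, $F$ is a uniformly distributed $d$-dimensional subspace, $u$ is uniform on its sphere, and $(F,u)$ is independent of $\sigma$.

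Suppose that $\sigma u=P_Fy$ for some $y\in K$. Then $y\perp E^\perp$, so $y=Ax$ for some $x$. Moreover $\sigma=\langle Ax,u\rangle\le\sigma|x|$. Hence $|x|\ge1$, and $A$ maps the unit vector $x/|x|$ into $K$.

Put
$$Y=\frac{\operatorname{vol}_d(P_FK)}{\kappa_dr^d},\qquad Q=\max\Big(1,\ r^{-1}\max_{y\in K}|P_Fy|\Big)^d.$$
By (14) and integration in polar coordinates, the probability in (13) is at least
$$\mathbb P(\sigma u\in P_FK)\ge c^d\,\mathbb E\,\frac{\operatorname{vol}_d(P_FK\cap rB)}{\kappa_dr^d}\ge c^d\,\mathbb E(Y/Q).$$

By (V1), $\mathbb EY\ge c^dV_d(K)$. In the Gaussian case $F_d$ has the same distribution as $F$, so Lemma 3.2 gives $\mathbb EQ^2\le C^d$. The same lemma, applied to the body $L$ of Lemma 3.3, gives $\mathbb EY^2\le M^2(Cs)^{2d}\le(C')^dV_d(K)^2$. Finally, by the Cauchy–Schwarz inequality,
$$(\mathbb EY)^2\le\mathbb E(Y/Q)\,\big(\mathbb EY^2\,\mathbb EQ^2\big)^{1/2}.$$
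Thus $\mathbb E(Y/Q)\ge c^dV_d(K)$, which proves (13). ∎

## 5. Proof of Theorem 2.4

Here $m=N-n$, so $P_m$ vanishes on $E$. Lemmas 3.1 and 3.2 did not use the assumption $N<2n$. We complement them by showing that, for every unit vector $y$,
$$\mathbb P\big(|P_my|<c_5\sqrt{m/N}\big)\le Ce^{-c_6m}.\tag{15}$$

For $m<j\le N$, take $X,u,\xi,\Delta$ as in the proof of Lemma 3.1. Put
$$\Delta_j'=\Delta-\xi^2,\qquad\eta_j=\frac{j\xi^2}{\max(\Delta_j',\,j/8)}.$$
The variable $\Delta'_j$ is the squared norm of a projection of $X$ of rank $j-1\ge j/2$. By (9), with probability at least $1-Ce^{-cm}$ we have $\Delta'_j\ge j/8$ for all $j>m$. On this event, (6) gives
$$|P_my|^2=\prod_{j>m}(1+\eta_j/j)^{-1}\ge\exp\Big(-\sum_{j>m}\eta_j/j\Big).$$

We have $0\le\eta_j\le8\xi^2$ and $\eta_j-\xi^2\le8\xi^2|\Delta_j'-j|/j$. Conditionally on the earlier columns, $\eta_j$ is therefore subexponential with mean at most $1+C/\sqrt j$. So
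$$\mathbb Ee^{\lambda\eta_j}\le\exp\big(\lambda+C\lambda j^{-1/2}+C\lambda^2\big)\qquad(0\le\lambda\le c).$$
Take $\lambda=p/j$ with $p=cm$ and multiply these estimates. This gives $\mathbb E\exp\big(p\sum_{j>m}\eta_j/j\big)\le(CN/m)^p$, and (15) follows from Markov's inequality.

Let $r>0$ be a small constant. By Sudakov's inequality, $S$ contains an $r$-net of cardinality at most $\exp(Cw(S)^2/r^2)$. The set $L=(S-S)\cap rB$ satisfies $w(L)\le2w(S)$. By Lemma 3.2, with probability at least $1-e^{-2m}$,
$$\max_{y\in L}|P_my|\le C\big(w(S)+r\sqrt m\big)/\sqrt N.$$
Choose first $r$, and then the constant in the hypothesis $w(S)\le c\sqrt m$, so small that the right side is less than $c_5\sqrt{m/N}$ and the net has at most $e^{c_6m/2}$ points. By (15), with probability at least $1-Ce^{-cm}$ we then have $P_my\ne0$ for all $y\in S$. On this event $E\cap S=\emptyset$. ∎
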